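# Nearly Tight Complexity Bounds for Finding Stationary Points When Gradients Are Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper and lower bounds are proved on the cost of finding an $\epsilon$-stationary point of a nonconvex function that has a Lipschitz gradient or Hessian and whose gradient norm is everywhere at most $G$. The question arises from the complexity analysis of the second-order TRish method of Curtis and Shi, which assumes two-sided bounds on gradient norms. Let $T$ be the classical bound, of order $\epsilon^{-3/2}$ for Lipschitz Hessians, and let $R=G/\epsilon$. A trust region method with extrapolation is shown to need only $O(T\exp(-c\sqrt{\log T}/R))$ exact oracle calls. If $R$ and $T$ exceed absolute constants and the dimension is unrestricted, then every randomized algorithm needs $T(\log T)^{-C}\exp(-C\sqrt{\log T}/R)$ calls. For each such fixed $R$, the classical bound can therefore be improved by more than any power of $\log T$, but by no power of $T$. Extensions cover nearly deterministic stochastic derivatives and Goldstein stationarity.

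## 1 Introduction

Most complexity bounds in nonconvex optimization divide the initial optimality gap $\Delta_f$ by the decrease guaranteed in one step. If the $p$th derivative of the objective is $L$-Lipschitz, with $p\in\{1,2\}$, this shows that a point with gradient norm at most $\epsilon$ is found in $O(T)$ steps, where

$$T:=\Delta_f\,L^{1/p}\,\epsilon^{-(p+1)/p}.\tag{1}$$

Curtis and Shi [4, §5] give a bound of order $\epsilon^{-3/2}$, in conditional expectation, for their stochastic trust region method TRish. They compare it with the bounds of optimal deterministic methods. Their analysis, however, has an unusual hypothesis: the gradient estimates satisfy $G_{low}\le\|g_k\|\le G_{high}$. The standard example showing that $T$ is optimal has gradient norms ranging from $\epsilon$ to order $\epsilon\sqrt T$. It does not tell us how far the rate can be improved when the range is narrower.

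We answer this question when the upper bound $G$ on the gradient norm holds at every point. Put $R:=G/\epsilon$. Let $\mathcal Q$ be the least number of exact oracle calls that suffices, in every dimension, to find an $\epsilon$-stationary point with probability $2/3$. For $R$ and $T$ above absolute constants, we prove that

$$\frac{T}{(\log T)^{C}}\exp\Big(-\frac{C\sqrt{\log T}}{R}\Big)\ \le\ \mathcal Q\ \le\ C\,T\exp\Big(-\frac{c\sqrt{\log T}}{R}\Big),\tag{2}$$

where $c,C>0$ are absolute. This has three consequences.

- The classical bound is not optimal when $R=o(\sqrt{\log T})$.
- It is optimal up to logarithmic factors as soon as $R\ge\sqrt{\log T}$.
- For fixed sufficiently large $R$, the complexity is $T\exp(-\Theta(\sqrt{\log T}/R))$ as $T\to\infty$. Thus, reducing the gradient norm by a constant factor from its global bound already takes $T^{1-o(1)}$ calls.

With an extra factor $(\log T)^4$, the upper bound also holds without function values, for stochastic derivatives of the accuracy orders used in [4]. The improvement concerns problems in which $T$ is large because of $\Delta_f$ or $L$. It vanishes if all other parameters are fixed and $\epsilon\to0$.

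## 2 Literature Review

The bound $O(T)$ is attained by gradient descent for $p=1$ and by cubic regularization [11] for $p=2$. Carmon, Duchi, Hinder, and Sidford [3] proved a matching lower bound for randomized algorithms, and theirs is the work closest to ours. Their function is a chain of $N$ coordinates that must be discovered one at a time. Its Lipschitz constant is of order $\epsilon\sqrt N$, so under a gradient bound it yields only $\Omega(\min\{T,R^2\})$. We use their random rotation argument, but construct a chain whose Lipschitz constant does not grow with its length. Later sharp bounds for stochastic second-order methods [1] and for first-order methods under higher smoothness [13, 14] concern classes without a gradient bound.

Gradient bounds are standard in nonsmooth optimization. There, $(\delta,\epsilon)$-Goldstein stationary points can be found with $\widetilde O(\Delta_fG^2\delta^{-1}\epsilon^{-3})$ evaluations [5, 12]. Kornowski [8] recently gave a worst-case lower bound of order $\delta^{-1}\epsilon^{-3}$ on gradient queries. The upper bound in our Corollary 1 uses function values and randomization, and falls below that order only when $\log(1/\delta)$ is large relative to $\epsilon^{-2}$. We do not address the polynomial dependence on $\epsilon$ in that problem.

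Several of our tools have antecedents. Repeating a successful displacement is the pattern move of Hooke and Jeeves [6]. Our use of the parallelogram law across scales is inspired by the theorem that binary trees of depth $T$ need distortion of order $\sqrt{\log T}$ in Hilbert space [2, 9]. The map in §5.2 is a smoothed form of tree-structured soft thresholding [7].

## 3 Algorithm

In this section, we state the problem and present the method that attains the upper bound in (2). Norms are Euclidean or operator norms. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 3.1 Problem Description

We seek $x$ with $\|\nabla f(x)\|\le\epsilon$ under the following assumption, whose parameters are known to the algorithm.

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ satisfies $f(0)-\inf f\le\Delta_f$ and $\|\nabla f(x)\|\le G$ for all $x$. For a given $p\in\{1,2\}$, the derivative $\nabla^pf$ is $L$-Lipschitz. In addition, $R\ge1$ and $T\ge3$.

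An *exact oracle* returns $f$ and its derivatives at the query point. Our algorithm uses derivatives up to order $p$, while our lower bound allows all orders. We also consider a version of the nearly deterministic regime of [4].

**Assumption 2.** One has $p=2$. A call at $x$ returns a fresh independent pair $(g,H)$, with $H$ symmetric, such that

$$\mathbb E[g]=\nabla f(x),\quad \|g\|\le G,\quad \mathbb E\|g-\nabla f(x)\|\le\frac{\epsilon}{200},\quad \mathbb E\|H-\nabla^2f(x)\|\le\frac{\sqrt{L\epsilon}}{100}.$$

### 3.2 Algorithm Description

The method is built on a routine **Step** with a radius $\Delta$ and a target decrease $\sigma\le\min\{\Delta_f,G\Delta\}$. At $x$, this routine either ends the entire run with an approximately stationary point, or returns $s$ such that

$$\|s\|\le\Delta\quad\text{and}\quad f(x)-f(x+s)\ge\sigma.$$

Set $V:=G\Delta/\sigma$, $K:=\lceil\log_2(5\Delta_f/\sigma)\rceil$, and $\beta:=1/(50V\sqrt K)$. For a level $k\in\{0,\dots,K\}$, a displacement $s$, and a work counter $\nu$, define

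$$\operatorname{dec}_k(x,s):=\frac{f(x)-f(x+s)}{2^k\sigma},\qquad 
\Psi_k(s,\nu):=\frac12-\frac{k}{4K}+\frac14\Big(\frac{\|s\|}{2^k\Delta}\Big)^2+\frac{(1+\beta)^k}{4}\Big(\frac{\nu}{2^{k+2}}\Big)^2 .$$

The threshold $\Psi_k$ demands less decrease from a displacement that is short or was cheap to compute.

A second routine, **Test**$(k,x,s,\nu)$, accepts or rejects. It may accept only if $\operatorname{dec}_k(x,s)\ge\Psi_k(s,\nu)$, and may reject only if $\operatorname{dec}_k(x,s)<\Psi_k(s,\nu)+1/(4K)$. Two exact function values suffice to implement it. The method is the call Descend$(K,0)$.

> **Algorithm Descend$(k,x)$**
>
> 1. If $k=0$, return $(\mathrm{Step}(x),4)$.
> 2. Set $(s_1,\nu_1)\leftarrow$ Descend$(k-1,x)$.
> 3. If Test$(k,x,2s_1,\nu_1+1)$ accepts, return $(2s_1,\nu_1+1)$.
> 4. Set $(s_2,\nu_2)\leftarrow$ Descend$(k-1,x+s_1)$.
> 5. Return $(s_1+s_2,\nu_1+\nu_2)$.

## 4 Complexity Analysis

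### 4.1 Fundamental Lemmas

Our first lemma shows that a rejected extrapolation is also useful. After a rejection, the two displacements must differ, so their sum is short enough to meet the threshold.

**Lemma 1.** *If $f$ is $G$-Lipschitz and Descend$(k,x)$ returns $(s,\nu)$, then $\|s\|\le2^k\Delta$, $\nu\ge4$, and $\operatorname{dec}_k(x,s)\ge\Psi_k(s,\nu)$.*

*Proof.* We use induction on $k$. The first two claims are immediate. The third holds in line 1 because $\Psi_0(s,4)\le1$, and in line 3 by the definition of Test. For line 5, put

$$u_j:=\frac{s_j}{2^{k-1}\Delta},\qquad p_j:=\frac{(1+\beta)^{k-1}}4\Big(\frac{\nu_j}{2^{k+1}}\Big)^2,\qquad \psi:=\frac12-\frac{k-1}{4K},$$

along with $\bar p:=(p_1+p_2)/2$ and $d:=\|u_1-u_2\|$. Averaging the two inductive bounds gives

$$\operatorname{dec}_k(x,s)\ge\psi+\tfrac18(\|u_1\|^2+\|u_2\|^2)+\bar p.\tag{3}$$

Since $\nu_1\ge4$ and $\beta\le1/50$, we have $(1+\beta)(\nu_1+1)^2/(4\nu_1^2)\le2/5$. Lipschitz continuity and the rejection therefore give

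$$\operatorname{dec}_k(x,s)\le\operatorname{dec}_k(x,2s_1)+\tfrac12Vd\le\psi+\tfrac14\|u_1\|^2+\tfrac25p_1+\tfrac12Vd.$$

Comparing with (3), and using $\|u_j\|\le1\le V$, we obtain

$$\tfrac15\bar p\le\bar p-\tfrac25p_1\le\tfrac12Vd+\tfrac14d\le Vd.$$

By convexity, the last term of $\Psi_k(s,\nu)$ is at most $(1+\beta)\bar p$. Hence (3) and the parallelogram law yield

$$\operatorname{dec}_k(x,s)-\Psi_k(s,\nu)\ge\frac1{4K}+\frac{d^2}{16}-\beta\bar p\ge\frac{d}{4\sqrt K}-5\beta Vd\ge0.\qquad\square$$

The last term of $\Psi_k$ now bounds the work.

**Lemma 2.** *If $f$ is $G$-Lipschitz and $f(0)-\inf f\le\Delta_f$, then Step ends the run after at most $C(\Delta_f/\sigma)\exp(-\sqrt K/(200V))$ calls of Step and Test.*

*Proof.* Since $\Psi_k\ge1/4$, every call starts at a point where $f\le f(0)$. Descend$(K,0)$ cannot return, because it would decrease $f$ by at least $2^K\sigma/4>\Delta_f$. Thus Step ends the run.

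By induction, a call that returns $(s,\nu)$ makes at most $\nu-1$ calls of Step and Test. At level $k$ it has $\operatorname{dec}_k\le2^{K-k}$, so Lemma 1 gives

$$\nu\le8\cdot2^{K/2}\big(2/(1+\beta)\big)^{k/2}.$$

The whole run consists of the final Step and, for each $k<K$, at most one completed level-$k$ call followed by one Test. Summing the geometric series bounds the total by $C2^K(1+\beta)^{-K/2}\le C2^Ke^{-\beta K/4}$. $\square$

### 4.2 Exact and Nearly Deterministic Derivatives

For $p=2$, we implement Step by the fixed-radius argument of [4, §5].

**Theorem 1.** *Under Assumption 1, a deterministic algorithm finds an $\epsilon$-stationary point with at most $CT\exp(-c\sqrt{\log T}/R)$ exact oracle calls.*

*Proof.* By Lemma 2, it suffices to implement Step with $\Delta\asymp(\epsilon/L)^{1/p}$ and $\sigma=\epsilon\Delta/10$, since then $V=10R$ and $\Delta_f/\sigma\asymp T$.

For $p=1$, take $\Delta=\epsilon/L$ and stop if $\|\nabla f(x)\|\le\epsilon$. Otherwise, the steepest descent step of length $\Delta$ decreases $f$ by at least $\epsilon\Delta/2$.

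For $p=2$, take $\Delta=\frac12\sqrt{\epsilon/L}$. We need only that

$$\|g-\nabla f(x)\|\le\tfrac14L\Delta^2=\tfrac1{16}\epsilon,\qquad\|H-\nabla^2f(x)\|\le\tfrac14L\Delta=\tfrac18\sqrt{L\epsilon}.\tag{4}$$

Let $s$ minimize $g^Ts+\frac12s^THs$ over $\|s\|\le\Delta$. There is a multiplier $\upsilon\ge0$ with $g+(H+\upsilon I)s=0$, $H+\upsilon I\succeq0$, and $\upsilon(\Delta-\|s\|)=0$. If $\upsilon\le2L\Delta$, then

$$\|\nabla f(x+s)\|\le(\tfrac12+\tfrac14+\tfrac14+2)L\Delta^2\le\epsilon,$$

and we stop with $x+s$. Otherwise, $\|s\|=\Delta$ and the model value is at most $-\upsilon\Delta^2/2$, so

$$f(x)-f(x+s)\ge(1-\tfrac14-\tfrac18-\tfrac16)L\Delta^3\ge\epsilon\Delta/10.\qquad\square$$

The tolerance in Test allows function values to be replaced by sampled gradients.

**Theorem 2.** *Under Assumptions 1 and 2, an $\epsilon$-stationary point can be found with probability at least $2/3$ using at most $CT(\log T)^4\exp(-c\sqrt{\log T}/R)$ oracle calls and no function values.*

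*Proof.* By Markov's inequality, a sample of $g$ or of $H$ is within one third of its tolerance in (4) with probability at least $3/4$. Following [10], draw $O(\log T)$ samples and select one that is within two thirds of the tolerance of more than half of the samples. By Hoeffding's inequality, (4) then holds except with probability $T^{-C}$, for any desired $C$.

For Test, let $\xi$ be uniform on $[0,1]$ and sample $g$ at $x+\xi s$. The variable $-g^Ts/(2^k\sigma)$ has mean $\operatorname{dec}_k(x,s)$ and magnitude at most $V$. An average of $O(V^2K^2\log T)$ copies has error at most $1/(8K)$, except with probability $T^{-C}$. Accept when this average is at least $\Psi_k+1/(8K)$.

If $R\le\sqrt{\log T}$, cut the run off at the bound of Lemma 2 and take a union bound over the calls. Otherwise, iterate Step alone, at cost $O(T\log T)$. $\square$

## 5 Lower Bound

We now construct a smooth chain whose gradient is bounded above everywhere and bounded below until its last coordinate is found. Notation in this section is independent of that in §3.2 and §4.

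Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $h(z):=\int_0^z\chi(3-|t|)\,dt$. Then

$$h(z)=z\ \text{ for }|z|\le2,\qquad |h(z)|\le\min\{3,|z|\},\qquad 0\le h'\le1,\qquad 1-h'\le|h|.$$

For $y\in\mathbb R^N$, define

$$r_i:=\Big(1+\sum_{j\ge i}y_j^2\Big)^{1/2},\qquad\rho_i:=r_i-1,\qquad a_i:=r_i-r_{i+1},\qquad\tau_i:=a_i/r_i.$$

We consider only points with $r_1\le e^K$, where $K$ is a large parameter. Since $r_{N+1}=1$ and $r_{i+1}=(1-\tau_i)r_i$,

$$\sum_i\tau_i\le K\qquad\text{and}\qquad\tau_i\le y_i^2/r_i^2\le2\tau_i.\tag{5}$$

Given $\kappa\in(0,1/10]$ and $\ell_1\ge0$, set $A_1:=1$ and

$$z_i:=\ell_i-\log(1+a_i),\qquad h_i:=h(z_i),\qquad\ell_{i+1}:=\ell_i-\kappa\tau_ih_i,\qquad A_{i+1}:=A_ie^{-\kappa\tau_ih_i^2}.$$

All $\ell_i$ are nonnegative, because inductively $h_i\le\max\{z_i,0\}\le\ell_i$. With $m_i:=1-e^{-\ell_i}$, our potential is

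$$\Phi(y):=m_1\rho_1+\sum_{i=1}^NA_ih_i\,(a_i+\kappa\tau_i\rho_{i+1}).$$

To interpret it, regard $a_i$ as the length of the $i$th link of a chain. If $h$ were the identity and all $A_i$ were one, then $\Phi$ would equal $\sum_ia_i(m_1+\ell_1-\log(1+a_i))$, which favors links of length about $e^{\ell_1}$. The reference $\ell_i$ tracks the logarithm of the link length. The weights $A_i$ suppress later links once the lengths become irregular, and this makes $\Phi$ Lipschitz.

Where the gradient has a small norm $\gamma$, we shall see that the reference drifts by only $O(\gamma\sqrt K)$. If $\ell_1$ exceeds this drift, the chain ends in a long link, which identifies the next coordinate to reveal.

### 5.1 Fundamental Lemmas

Until $\kappa$ is fixed after Lemma 6, all constants are independent of it. They are always independent of $N$, $K$, $\ell_1$, and $y$. For a sequence $v$, write

$$|v|_k:=\Big(\sum_{i\le k}\tau_iv_i^2\Big)^{1/2},\qquad|v|_{k,1}:=\sum_{i\le k}\tau_i|v_i|.$$

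Also put $E_i:=A_i|h_i|$ and $\bar E_i:=r_i^{-1}\sum_{j\ge i}a_jE_j$, so that $\bar E_i\le3A_i$ and $\bar E_{N+1}=0$. We first record two averaging inequalities.

**Lemma 3.** *One has $|\bar E|_k\le2|E|_k+\bar E_{k+1}$. Moreover, if $\mu\in(0,1]$, $X_1=0$, and $X_{i+1}=(1-\mu\tau_i)X_i+\mu\tau_iv_i$, then*

$$\max\Big\{|X|_k,\ \mu^{-1/2}\max_{i\le k}|X_i|\Big\}\le\min\big\{|v|_k,\ \sqrt\mu\,|v|_{k,1}\big\}.$$

*Proof.* Convexity and summation give, for every $j$,

$$X_{j+1}^2+\mu|X|_j^2\le\mu|v|_j^2,\qquad |X_{j+1}|+\mu|X|_{j,1}\le\mu|v|_{j,1}.$$

Together with $|X|_k^2\le|X|_{k,1}\max_{i\le k}|X_i|$, these prove the second claim. The same argument applied to $\bar E_i=\tau_iE_i+(1-\tau_i)\bar E_{i+1}$ gives $\sum_{i\le k}\tau_i\bar E_{i+1}^2\le|E|_k^2+\bar E_{k+1}^2$. The first claim follows because $\bar E_i\le E_i+\bar E_{i+1}$. $\square$

Let $h_i':=h'(z_i)$ and $w_i:=h_i+m_i-\frac{a_i}{1+a_i}h_i'$. Since $1/(1+a_i)=e^{z_i-\ell_i}$, there are three cases:

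- If $|z_i|\le2$, then $w_i=z_i+e^{-\ell_i}(e^{z_i}-1)$.
- If $z_i>2$, then $w_i\ge h_i$.
- If $z_i<-2$, then $w_i\le h_i+1\le h_i/2$.

As $|w_i|\le4$, it follows that

$$|w_i|\ge\tfrac12|h_i|\qquad\text{and}\qquad w_i=(1+e^{-\ell_i})h_i+O(h_i^2).\tag{6}$$

The next lemma expresses the gradient of $\Phi$ through a scalar recursion driven by $w$.

**Lemma 4.** *One has $\partial_i\Phi=y_iM_i/r_i$ with $M_i=U_i-Y_i$, where*

$$Y_1=0,\qquad Y_{i+1}=Y_i+\tau_iM_i-\kappa\tau_iq_i,\tag{7}$$

*for sequences $U$ and $q$ that satisfy*

$$U_i=A_iw_i+O(\kappa\bar E_i),\qquad q_i=A_iw_i+O\big(|h_i|(E_i+\bar E_i)\big).\tag{8}$$

*Proof.* First treat $a$ and $\tau$ as independent inputs, with $\rho_i=\sum_{j\ge i}a_j$ and $m_1$ constant. Let $\Lambda_i$ be the derivative of $\Phi$ when $\ell_i$ is perturbed and all quantities computed from it are updated. Thus $\Lambda_{N+1}=0$. Define

$$t_i:=\frac1{r_i}\sum_{j>i}A_jh_j(a_j+\kappa\tau_j\rho_{j+1}),\qquad b_i:=\frac{A_i\rho_{i+1}-\Lambda_{i+1}}{r_i},\qquad s_i:=h_i(b_i-h_it_i).$$

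Each of $h_i$ and $\tau_i$ enters the $i$th summand, $\ell_{i+1}$, and $A_{i+1}$. The chain rule gives

$$\frac{\partial\Phi}{\partial h_i}=a_i[A_i+\kappa(b_i-2h_it_i)],\qquad\Lambda_i=\Lambda_{i+1}+h_i'\frac{\partial\Phi}{\partial h_i},\qquad\frac{\partial\Phi}{\partial\tau_i}=\kappa r_is_i.\tag{9}$$

Clearly $|t_i|\le2\bar E_i\le6A_i$. With $D_i:=A_i\rho_i-\Lambda_i$, we have $D_{N+1}=0$ and

$$r_ib_i=D_{i+1}+(A_i-A_{i+1})\rho_{i+1}=D_{i+1}+O(a_iE_i),$$

$$D_i=(1-\kappa\tau_ih_i')r_ib_i+a_iA_i(1-h_i')+2\kappa a_ih_i'h_it_i .$$

Hence $|D_i|\le|D_{i+1}|+Ca_iE_i$. This gives $b_i=O(\bar E_i)$ and $s_i=O(|h_i|\bar E_i)$.

Now substitute $\tau_j=a_j/r_j$, for which $\partial\tau_j/\partial a_i=(\mathbf 1_{j=i}-\tau_j\mathbf 1_{j\le i})/r_j$. By (9), the total derivative of $\Phi$ with respect to $a_i$ is $P_i=U_i+Q_i$, where

$$U_i:=A_iw_i-\kappa\frac{a_ih_i'}{1+a_i}(b_i-2h_it_i)+\kappa(1-\tau_i)s_i,\tag{10}$$

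$$Q_i:=m_1-A_im_i+\kappa\sum_{j<i}\tau_j(A_jh_j-s_j).$$

This proves the estimate for $U_i$. Next,

$$A_im_i-A_{i+1}m_{i+1}=\kappa\tau_iA_i\big(e^{-\ell_i}h_i+O(h_i^2)\big).$$

By (6), we can therefore write $Q_{i+1}-Q_i=\kappa\tau_iq_i$ with $q_i$ as in (8).

Finally, $\partial r_j/\partial y_i=y_i/r_j$ for $j\le i$. Thus $\partial_i\Phi=y_iM_i/r_i$, where

$$M_i:=r_i\sum_{j\le i}\frac{P_j-P_{j-1}}{r_j},\qquad P_0:=0.$$

This sequence satisfies $M_1=P_1=U_1$ and $M_{i+1}=(1-\tau_i)M_i+P_{i+1}-P_i$. These relations are (7) for $Y:=U-M$. $\square$

We deduce three upper bounds. For an interval $W$ of indices, $y_W$ denotes the corresponding subvector.

**Lemma 5.** *For sufficiently small $\kappa$, the following hold.*

*(a) $\|\nabla\Phi\|\le C/\sqrt\kappa$, and $|M_i|\le C$ for all $i$.*

*(b) If $\|y_W\|\le\omega\le1$, then $|M_i-M_j|\le C\omega$ for all $i,j\in W$.*

*(c) $\nabla\Phi(y)^Ty\le CNe^{\ell_1}$.*

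*Proof.* (a) Since $A_i^2-A_{i+1}^2\ge c\kappa\tau_iE_i^2$, we have $|E|_N^2\le C/\kappa$. Write (7) as

$$Y_{i+1}=(1-\tau_i)Y_i+\tau_i(U_i-\kappa q_i).$$

The sequences $U$ and $q$ are bounded, so $Y$ and $M$ are bounded. Lemma 3 and (8) give $|M|_N\le C|E|_N$, and (5) gives $\|\nabla\Phi\|^2\le2|M|_N^2$.

(b) We have $\sum_{i\in W}\tau_i\le\sum_{i\in W}a_i\le\|y_W\|\le\omega$. By the definitions, (7), and (9), each of

$$a_i,\ \tau_i,\ r_i,\ \rho_{i+1},\ \ell_i,\ A_i,\ \Lambda_{i+1},\ r_it_i,\ Y_i$$

varies by $O(\omega)$ over $W$. The ratios $\rho_{i+1}/r_i$ and $\Lambda_{i+1}/r_i$ and the numbers $t_i$ are bounded, and $r_i\ge1$. Hence $b_i$ and $t_i$ also vary by $O(\omega)$. By (10), so do $U_i$ and $M_i$.

(c) Let $\varsigma_i:=\sum_{j<i}\tau_j$. Then

$$P_i=w_i+O(\kappa(1+\varsigma_i)),\qquad\sum_ia_i\varsigma_i=\sum_j\tau_j\rho_{j+1}\le\rho_1.$$

The indices with $\varsigma_i>1/(3\kappa)$ contribute at most $3\kappa\rho_1$ to $\sum_i a_i$. Every other index has $\ell_i\le\ell_1+1$, so either $a_i\le e^{\ell_1+3}$, or $z_i<-2$ and $w_i\le-1$. Consequently,

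$$\sum_ia_iP_i\le-(1-C\kappa)\rho_1+CNe^{\ell_1}.$$

Since $\nabla r_i^Ty=r_i-r_i^{-1}$, we have

$$\nabla\Phi^Ty=\sum_ia_iP_i+\sum_i(r_{i+1}^{-1}-r_i^{-1})P_i.$$

The last sum is at most $\max_i|P_i|\le CN$. $\square$

The following lemma is the main step. It shows that a small gradient forces the chain to end abruptly.

**Lemma 6.** *Let $\kappa$ be a sufficiently small absolute constant, and put $\gamma:=\|\nabla\Phi(y)\|$. Suppose that $\gamma\le\kappa/4$, $\ell_1\ge5+4\gamma\sqrt K$, and $a_N\le10$. Then there is $j\le N$ such that $r_j\le4/3$, $M_j>0$, and either $j=1$ or $r_{j-1}>11$.*

*Proof.* By (5), $|M|_N\le\gamma$. Let $k$ be the first index with $|h|_k>1$, or let $k=N$ if there is none. Put $S:=|h|_k$. Then $S^2\le10$, and $A_i\ge1-\kappa$ for $i\le k$. Also $\bar E_{k+1}\le3S$, because either $S>1$ or $k=N$. Lemma 3 gives $|\bar E|_k\le5S$.

Put $\xi_i:=A_iw_i-U_i$ and $\zeta_i:=q_i-A_iw_i$. By (8) and the Cauchy–Schwarz inequality,

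$$|U-w|_k+|\xi|_k\le C\kappa S,\qquad|\zeta|_{k,1}\le CS^2\le CS.$$

Substituting $q=Y+M+\xi+\zeta$ into (7) gives

$$Y_{i+1}=(1-\kappa\tau_i)Y_i+\kappa\tau_i\big[(\kappa^{-1}-1)M_i-\xi_i-\zeta_i\big].$$

Apply Lemma 3 with $\mu=\kappa$ to each of the three inputs. By linearity,

$$\max\Big\{|Y|_k,\ \kappa^{-1/2}\max_{i\le k}|Y_i|\Big\}\le(\kappa^{-1}-1)\gamma+C\sqrt\kappa\,S.\tag{11}$$

With (6), this yields

$$\tfrac12S\le|w|_k\le|Y|_k+|M|_k+C\kappa S\le\gamma/\kappa+C\sqrt\kappa\,S.$$

For small $\kappa$, we conclude that $S\le4\gamma/\kappa\le1$. In particular, $k=N$.

By (5), $|\ell_i-\ell_1|\le\kappa\sqrt K\,S\le4\gamma\sqrt K$, so $\ell_i\ge5$ for all $i$. Thus $a_i\le10$ implies $z_i>2$, and hence $w_i\ge h_i\ge2$.

Let $j$ be the smallest index such that $a_i\le10$ for all $i\ge j$. Then $\sum_{i\ge j}\tau_i\le S^2/4\le1/4$, so

$$1/r_j=\prod_{i\ge j}(1-\tau_i)\ge3/4.$$

If $j>1$, then $a_{j-1}>10$ and $r_{j-1}>11$. Finally, (8) and (11) give $M_j=U_j-Y_j\ge2-C\sqrt\kappa>0$. $\square$

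From now on, $\kappa$ is a fixed absolute constant for which Lemmas 5 and 6 hold. For higher derivatives, a crude estimate suffices.

**Lemma 7.** *The second and third derivatives of $\Phi$ have norm at most $K^C$.*

*Proof.* By polarization, it suffices to bound derivatives along a unit vector $v$. Denote them by superscripts $(k)$, for $1\le k\le3$. Let $\nu_i:=\tau_i+v_i^2$, so that $\nu_i\le2$ and $\sum_i\nu_i\le K+1$.

We have $r_i^{(k)}=O(1)$. From $a_i=y_i^2/(r_i+r_{i+1})$ and (5),

$$a_i^{(k)}=O(\nu_i),\qquad\tau_i^{(k)}=O(\nu_i/r_i),\qquad(\log(1+a_i))^{(k)}=O(\nu_i/(1+a_i)).$$

Put $e_i:=1/r_i+\nu_i/(1+a_i)$, and note that $e_i\le3$ and $a_ie_i\le2\nu_i$. We claim that

$$|\ell_i^{(k)}|\le K^C/r_i\qquad\text{and}\qquad|h_i^{(k)}|\le K^Ce_i.$$

Given the claim for lower orders, the chain rule yields $h_i^{(k)}=h'(z_i)\ell_i^{(k)}+O(K^Ce_i)$. Hence

$$\ell_{i+1}^{(k)}=(1-\kappa\tau_ih'(z_i))\,\ell_i^{(k)}+O(K^C\nu_i/r_i).$$

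The coefficient lies in $[0,1]$, $\ell_1^{(k)}=0$, and $r_i$ is nonincreasing. Summation proves the claim for order $k$.

Differentiating $\log A_i=-\kappa\sum_{j<i}\tau_jh_j^2$ now gives $|A_i^{(k)}|\le K^C/r_i$. The $i$th summand of $\Phi$ equals $a_iA_ih_i(1+\kappa\rho_{i+1}/r_i)$, so its $k$th derivative is $O(K^C\nu_i)$. Summing over $i$ completes the proof. $\square$

### 5.2 Hiding Small Coordinates

The hard function must be exactly independent of coordinates that have not been discovered. Smoothly thresholding each coordinate would achieve this, but many coordinates near the threshold could then carry substantial mass with almost no gradient. We avoid this by thresholding dyadic blocks as well.

Let $N=2^J\le e^K$ and $\omega:=K^{-3}$. Define

$$\theta(s):=\int_{-\infty}^s\chi\Big(\frac{t-\omega^2}{\omega^3}\Big)dt,\qquad\Theta(v):=\theta(\|v\|)\frac v{\|v\|},\qquad\Theta(0):=0.$$

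The function $\theta$ is convex, vanishes for $s\le\omega^2$, and has slope one for $s\ge\omega^2+\omega^3$. Also $0\le s-\theta(s)\le2\omega^2$ for $s\ge0$.

Let $\mathcal S_0$ apply $\theta$ to every coordinate. For $1\le l\le J$, let $\mathcal S_l$ apply $\Theta$ to every dyadic block of length $2^l$. Put $\mathcal S:=\mathcal S_J\circ\dots\circ\mathcal S_0$.

**Lemma 8.** *Let $K$ be sufficiently large and $\|x\|\le e^K/2$. Let $y=\mathcal S(x)$, and let $B$ be the Jacobian of $\mathcal S$ at $x$.*

*(a) One has $\|B\|\le1$ and $\|Bx-y\|\le\sqrt N$. The second and third derivatives of $\mathcal S$ have norm at most $K^C$.*

*(b) One has $\max\{0,x_i-\frac12\}\le y_i\le\max\{0,x_i\}$. On the set where $x_i<\omega^2$, one has $y_i=0$ and $\mathcal S$ does not depend on $x_i$.*

*(c) Let $g_i=y_iM_i/r_i$, where $M$ is any sequence that is $O(1)$ and varies by $O(\omega)$ on each interval $W$ with $\|y_W\|\le\omega$. Then $\|B^Tg-g\|\le CK^{-3/2}$.*

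*Proof.* Write $B=B_J\cdots B_0$. The Jacobian of $\Theta$ is symmetric, with radial eigenvalue $\theta'(\|v\|)$ and tangential eigenvalue $\theta(\|v\|)/\|v\|$. Hence each $B_l$ is a symmetric contraction. The second and third derivatives of each layer are at most $\omega^{-C}$, and there are at most $2K$ layers. The chain rule gives the derivative bounds in (a).

Since $0\le s\theta'(s)-\theta(s)\le2\omega^2$, each layer adds at most $2\omega^2\sqrt N$ to $\|Bx-y\|$. Each layer also lowers a nonnegative coordinate by at most $2\omega^2$. These facts and the definition of $\mathcal S_0$ prove the rest of (a) and (b).

For (c), telescoping gives $\|B^Tg-g\|\le\sum_l\|(B_l-I)g\|$. Put $\pi(W):=\sum_{i\in W}y_i^2/r_i^2$. Then $\|g_W\|^2\le C\pi(W)$, and the total mass of $\pi$ is at most $2K$ by (5).

Fix a layer $l$ and one of its blocks $W$, with input $v$. We may assume $y_W\ne0$, since otherwise $g_W=0$. Then $y_W$ is $\Theta(v)$ times a scalar in $(0,1]$. We bound the contribution of $W$ to $\|(B_l-I)g\|^2$ in three cases.

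*Case 1: $\|v\|\ge\omega$.* The block of $B_l-I$ has norm at most $2\omega$. The contribution is at most $C\omega^2\pi(W)$.

*Case 2: $\omega^2+\omega^3\le\|v\|<\omega$.* The block of $B_l$ fixes $y_W$. For a fixed $j\in W$ and all $i\in W$, we have $M_i/r_i=M_j/r_j+O(\omega/r_i)$. Subtracting $(M_j/r_j)y_W$ from $g_W$ shows that the contribution is at most $C\omega^2\pi(W)$.

*Case 3: $\|v\|<\omega^2+\omega^3$.* Here $\|\Theta(v)\|\le\omega^3$. If $l=J$, the contribution is $O(\omega^6)$. Otherwise, let $W^+$ be the parent block. Its input has norm above $\omega^2$ because $y_W\ne0$, and all later layers rescale it as a whole. Hence $\|y_W\|\le\omega\min\{1,\|y_{W^+}\|\}$. If $r\ge1$ is the value of $r_i$ at the first index after $W^+$, then

$$\pi(W)\le\frac{\omega^2\min\{1,\|y_{W^+}\|^2\}}{r^2}\le\frac{2\omega^2\|y_{W^+}\|^2}{r^2+\|y_{W^+}\|^2}\le2\omega^2\pi(W^+).$$

The contribution is therefore at most $C\omega^2\pi(W^+)$.

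Summing over blocks gives $\|(B_l-I)g\|\le C\omega\sqrt K$. Summing over layers proves (c). $\square$

### 5.3 The Hard Function

Let $\Gamma_i(y):=\chi(r_{i-1}-4)\,\chi(3-r_i)$, where the first factor is omitted for $i=1$. These functions have disjoint supports because $r_i$ is nonincreasing in $i$. For $\eta>0$, define

$$\phi(x):=\Phi(\mathcal S(x))+\eta\sum_{i=1}^N\Gamma_i(\mathcal S(x))\,h(x_i)-\sqrt{1+\|\mathcal S(-x)\|^2}.\tag{12}$$

The second term rewards increasing the coordinate after the last long link. The third term penalizes negative coordinates.

**Lemma 9.** *There are absolute constants $K_0$, $\eta_0$, and $C_1$ with the following property. If $K\ge K_0$, $K^{-1/2}\le\eta\le\eta_0$, and $\ell_1=5+C_1\eta\sqrt K$, then on the ball $\|x\|\le e^K/2$:*

*(a) $\|\nabla\phi\|\le C$, and the second and third derivatives of $\phi$ have norm at most $K^C$.*

*(b) $\nabla\phi(x)^Tx\le CNe^{\ell_1}$.*

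*(c) If $|x_i|<\omega^2$ for all $i\ge k$, then $\phi(x)=\phi(x_1,\dots,x_k,0,\dots,0)$.*

*(d) If $x_N\le1$, then $\|\nabla\phi(x)\|\ge\eta/2$.*

*Proof.* Part (a) follows from Lemmas 5(a), 7, and 8(a) and the disjointness of the supports. Disjointness also shows that the gradient of the second term of (12) is $O(\eta)$.

Let $y=\mathcal S(x)$ and $y^-=\mathcal S(-x)$, and let $B$ and $B_-$ be the Jacobians of $\mathcal S$ at $x$ and $-x$. Put

$$g:=\nabla\Phi(y),\qquad g^-:=y^-/\sqrt{1+\|y^-\|^2}.$$

The first and third terms of (12) have gradients $B^Tg$ and $B_-^Tg^-$.

(b) By Lemmas 5 and 8(a), $g^TBx\le CNe^{\ell_1}$ and $(g^-)^TB_-x\le\sqrt N$. The second term contributes $O(\sqrt N)$, because $\|\nabla\Gamma_i\|$, $\nabla\Gamma_i(y)^Ty$, and $x_ih'(x_i)$ are bounded.

(c) By Lemma 8(b), neither $y$ nor $y^-$ depends on $x_k,\dots,x_N$ on this set. Moreover, $r_k=1$, so $\Gamma_i(y)=0$ for $i>k$.

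(d) Suppose that $\|\nabla\phi(x)\|<\eta/2$. The vectors $B^Tg$ and $B_-^Tg^-$ are supported on the positive and the negative coordinates of $x$, respectively. Hence each has norm $O(\eta)$.

Lemma 8(c) applies to $g$ by Lemma 5. It also applies to $g^-$, with $M_i=r_i/r_1$ evaluated at $y^-$. Its error is $O(\eta/K)$. Thus $\|g\|,\|g^-\|\le C_2\eta$ for an absolute constant $C_2$ that does not depend on $\ell_1$. Take $C_1:=4C_2$ and $\eta_0:=\min\{1,\kappa/(4C_2)\}$.

Since $\|g^-\|\le1/2$, we have $\|y^-\|\le1$, so $x_i\ge-2$ for all $i$. Since $a_N\le y_N\le1$, Lemma 6 supplies an index $j$. Near $y$, the function $\Gamma_j$ equals one and all other $\Gamma_i$ vanish. From $r_j\le4/3$ we get $y_j<1$, so $|x_j|\le2$ and $h'(x_j)=1$. Finally, $g_j\ge0$ because $M_j>0$, and $g_j^-\ge0$. Therefore

$$\partial_j\phi(x)\ge g_j+g_j^-+\eta-C\eta/K\ge\eta/2,$$

which is a contradiction. $\square$

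We finish by rotating this chain at random, as in [3].

**Theorem 3.** *There are absolute constants $R_0$, $T_0$, and $C$ such that the following holds for $p\in\{1,2\}$, $R\ge R_0$, and $T\ge T_0$. For every randomized algorithm with an exact oracle of any order, there is a $C^\infty$ function $f$ satisfying Assumption 1, in dimension $n\le T^5$, such that with probability at least $9/10$ each of the first*

$$T(\log T)^{-C}\exp\big(-C\sqrt{\log T}/R\big)$$

*query points satisfies $2\epsilon<\|\nabla f\|\le G$.*

*Proof.* Take parameters as in Lemma 9. Choose $\varrho:=C_3Ne^{\ell_1}/\eta\ge1$, with $C_3$ large enough that $\nabla\phi(x)^Tx\le\eta\varrho/4$. Our final choice of parameters will ensure that $3\varrho\le e^K/2$.

*Embedding.* Let $\mathbf U=[u_1\cdots u_N]\in\mathbb R^{n\times N}$ have uniformly random orthonormal columns. Define

$$\Pi(z):=\chi(3-\|z\|/\varrho)\,z,\qquad F(z):=-\phi(\mathbf U^T\Pi(z))+C_4\int_0^{\|z\|}\chi(t-\varrho)\,dt.$$

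The map $\Pi$ is the identity for $\|z\|\le2\varrho$, satisfies $\|\Pi\|\le3\varrho$, and has derivatives of orders one to three bounded by absolute constants. Let the absolute constant $C_4$ exceed the Lipschitz constant of the first term by at least one. By Lemma 9(a),

$$\|\nabla F\|\le C_5,\qquad\|\nabla^2F\|,\ \|\nabla^3F\|\le K^C,\qquad F(0)-\inf F\le C\varrho.$$

We claim that

$$u_N^T\Pi(z)\le1\quad\Longrightarrow\quad\|\nabla F(z)\|>\eta/4.\tag{13}$$

For $\|z\|\ge\varrho+1$, this follows from the choice of $C_4$. For $\|z\|\le\varrho$, it follows from Lemma 9(d). In between, $\nabla F=-\mathbf U\nabla\phi+sz/\|z\|$ for some $s\ge0$. Lemma 9(d) and the choice of $\varrho$ then give

$$\|\nabla F\|^2\ge\tfrac14\eta^2-\tfrac12s\eta+s^2\ge\tfrac3{16}\eta^2.$$

*Discovery of coordinates.* Define $F_k$ as $F$ with $u_{k+1},\dots,u_N$ replaced by zero. Consider the run in which the $k$th query $z_k$ is answered using $F_k$. Then $z_k$ depends only on the algorithm's randomness and on $u_1,\dots,u_{k-1}$.

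Conditionally on these, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension greater than $n-N$. Hence

$$\mathbb E\big[(u_i^T\Pi(z_k))^2\big]\le9\varrho^2/(n-N).$$

Take $n:=N+\lceil90N^2\varrho^2\omega^{-4}\rceil$. By Markov's inequality and a union bound, with probability at least $9/10$ we have $|u_i^T\Pi(z_k)|<\omega^2$ for all $k\le i\le N$.

On this event, Lemma 9(c) shows that $F=F_k$ near $z_k$ for every $k\le N$. The run therefore coincides with the run on $F$, and (13) applies to its first $N$ queries. By averaging, some fixed $\mathbf U$ has the same guarantee.

*Scaling.* Set

$$K:=\log T,\qquad\eta:=\max\{8C_5/R,\ K^{-1/2}\},\qquad\lambda:=K^{C_6}(\epsilon/L)^{1/p},\qquad f(x):=\frac{8\epsilon\lambda}{\eta}F(x/\lambda).$$

For large $R_0$ and $T_0$, we have $K\ge K_0$ and $\eta\le\eta_0$. The choice of $\eta$ gives $\|\nabla f\|\le G$, and (13) gives $\|\nabla f\|>2\epsilon$ at the first $N$ queries. For large $C_6$, the derivative $\nabla^pf$ is $L$-Lipschitz. By (1), for a sufficiently large $C_7$,

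$$f(0)-\inf f\le K^{C_7}Ne^{\ell_1}\Delta_f/T.$$

Let $N$ be the largest power of two not exceeding $TK^{-C_7}e^{-\ell_1}$, a quantity that is at least two for large $T_0$. Then the gap is at most $\Delta_f$. For large $C_7$ and $T_0$, we also have $3\varrho\le T/2$ and $n\le T^5$. Since $\ell_1\le C+C\sqrt{\log T}/R$, the number $N$ has the required size. $\square$

Treating an algorithm's output as one more query, Theorems 1 and 3 give (2). Exact derivatives satisfy Assumption 2, so the lower bound also applies in the setting of Theorem 2. On the event in Theorem 3, the queried gradients obey the two-sided bound of [4] with $G_{low}=2\epsilon$ and $G_{high}=G$.

### 5.4 Nonsmooth Objective Functions

A point is *$(\delta,\epsilon)$-Goldstein stationary* if the convex hull of the Clarke subgradients within distance $\delta$ of it is within distance $\epsilon$ of the origin. Lemmas 1 and 2 use no smoothness, so our bounds extend to this notion.

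**Corollary 1.** *Consider $G$-Lipschitz functions with initial gap at most $\Delta_f$, in unrestricted dimension, accessed through exact values and gradients. Let $T:=\Delta_f/(\delta\epsilon)\ge T_0$ and $R:=G/\epsilon\ge R_0$. The randomized complexity of finding a $(\delta,\epsilon)$-Goldstein stationary point with probability $2/3$ lies between*

$$T(\log T)^{-C}e^{-C\sqrt{\log T}/R}\qquad\text{and}\qquad CR^2\,T\log T\;e^{-c\sqrt{\log T}/R}.$$

*Proof.* We use the routine MinNorm of [5, Algorithm 1 and Corollary 2.5]. With probability at least $1-\alpha$, it stops within $O(R^2\log(1/\alpha))$ evaluations. When it stops, it either certifies that $x$ is $(\delta,\epsilon)$-Goldstein stationary or yields a step of length $\delta$ that decreases $f$ by at least $\delta\epsilon/4$. Use it as Step, with $\alpha=c/T$, and apply Lemma 2 and a union bound.

For the lower bound, apply Theorem 3 with $p=1$ and $L=\epsilon/\delta$. Every $(\delta,\epsilon)$-Goldstein stationary point of that function has gradient norm at most $2\epsilon$. $\square$

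## 6 Conclusion

The effect of a global gradient bound on the cost of finding stationary points has been determined up to logarithmic factors and the constant in the exponent of (2), provided that $G/\epsilon$ exceeds an absolute constant. Extrapolating trust region steps improves the classical bound $T$ by a factor of order $\exp(c(\epsilon/G)\sqrt{\log T})$. In high dimension, no algorithm gains more than a factor of this form times a power of $\log T$.

The constants have not been optimized, and we make no claim about practical performance. It remains open whether the logarithmic loss in Theorem 3 can be removed, and whether that theorem extends to every $G/\epsilon>1$.

## References

1. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. *COLT*, 2020.
2. J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.* 56, 1986.
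3. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
4. F. E. Curtis and R. Shi. A fully stochastic second-order trust region method. arXiv:1911.06920, 2019.
5. D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. arXiv:2112.06969, 2021.
6. R. Hooke and T. A. Jeeves. "Direct search" solution of numerical and statistical problems. *J. ACM* 8, 1961.
7. R. Jenatton, J. Mairal, G. Obozinski, and F. Bach. Proximal methods for hierarchical sparse coding. *J. Mach. Learn. Res.* 12, 2011.
8. G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
9. J. Matoušek. On embedding trees into uniformly convex Banach spaces. *Israel J. Math.* 114, 1999.
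10. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
11. Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.
12. J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
13. H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
14. D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
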